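\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\K{\mathbf{K}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{On degenerate representations of a convex feasible set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a convex function be minimized over a convex set $\K\subset\R^n$ that is described by possibly nonconvex inequalities $g_j\leq0$. Lasserre's theorem and its nonsmooth extensions identify the minimizers with the Karush-Kuhn-Tucker (KKT) points, under Slater's condition and a nondegeneracy assumption. We give a multiplier rule that remains necessary and sufficient when the constraints vanish to any finite order. It involves at most $n$ gradients of mixed directional derivatives of the $g_j$, selected by a sign test on Taylor coefficients at the point. For polynomial or analytic constraints it holds, relative to the affine hull of $\K$, with no constraint qualification. For smooth constraints the finite order assumption cannot be weakened. We also show that in the Lipschitz version of Lasserre's theorem, Clarke regularity is not needed for minimizers to be KKT points.
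\end{abstract}

\keywords{Convex optimization; KKT conditions; degenerate constraints}
\subjclass{90C25 90C46 49J52}

\maketitle

\section{Introduction}

Let $f:\R^n\to\R$ be convex, and consider the problem
\begin{equation}
\label{pb}
\inf_x\:\{\,f(x)\::\:x\in\K\,\},
\end{equation}
whose feasible set
\begin{equation}
\label{setk}
\K=\{\,x\in\R^n\::\:g_j(x)\leq0,\ j=1,\ldots,m\,\}
\end{equation}
is convex, although the functions $g_j:\R^n\to\R$ need not be. For differentiable data, the Karush-Kuhn-Tucker (KKT) conditions at $x\in\K$ ask for $\lambda\in\R^m_+$ with
\begin{equation}
\label{kkt}
\nabla f(x)+\sum_{j=1}^m\lambda_j\nabla g_j(x)=0,\qquad\lambda_jg_j(x)=0,\quad j=1,\ldots,m.
\end{equation}
Lasserre \cite[Theorem 2.3]{lasserre} proved that (\ref{kkt}) characterizes the minimizers under two hypotheses. One is Slater's condition\footnote{That is, all the $g_j$ are negative at a common point. For continuous $g_j$ this implies $\intr\K\neq\emptyset$, which is what we shall use.}. The other is {\it nondegeneracy}: $\nabla g_j(x)\neq0$ whenever $x\in\K$ and $g_j(x)=0$.

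Degeneracy is not always the result of a poor choice of the $g_j$. For instance, the drop-shaped set
\begin{equation}
\label{drop}
\K=\{\,x\in\R^3\::\:x_2^2+x_3^2-x_1^2+x_1^3\leq0;\ -x_1\leq0\,\}
\end{equation}
is convex, because $s\mapsto s\sqrt{1-s}$ is concave on $[0,1]$, and it satisfies Slater's condition. Its normal cone at the origin is circular, whereas the active gradients of a finite system generate a polyhedral subcone of it. So for {\it every} representation of this set by finitely many differentiable inequalities, (\ref{kkt}) fails at a minimizer of some linear $f$.

Lasserre's theorem has been extended in two main ways. The first is to weaken differentiability. Dutta and Lalitha \cite{dutta} treat locally Lipschitz constraints that are regular in the sense of Clarke, Mart\'inez-Legaz \cite{ml} treats tangentially convex constraints, and Kabgani et al. \cite{kabgani} use upper regular convexificators; see also Pattanaik \cite{pattanaik}, and Ho \cite{ho} for a relaxation of the convexity of $\K$. These are first-order results, and they keep a first-order qualification of the constraints. The second is to find the weakest qualifications under which the KKT conditions are necessary; see Yamamoto and Kuroiwa \cite{yamamoto} and Chieu et al. \cite{chieu}. Neither approach gives a multiplier rule for the system (\ref{drop}) at the origin. For general nonconvex programs, rules with higher derivatives are provided by the theory of $p$-regularity, at the price of higher-order regularity assumptions; see e.g. Izmailov \cite{izmailov} and Brezhneva and Tret'yakov \cite{brezhneva}.

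In this note we show that convexity of $\K$ makes it possible to dispense with nondegeneracy. If $g_j$ vanishes to order $d$ at $x$, we replace $\nabla g_j(x)$ with gradients at $x$ of mixed directional derivatives of $g_j$ of order $d-1$. We call them {\it derived gradients}. The admissible directions are recognized from the signs and exponents of one Taylor monomial of each constraint. We prove that if $\intr\K\neq\emptyset$, then $x$ is a minimizer {\it if and only if} the KKT equation holds with at most $n$ derived gradients (Theorem \ref{main}). This contains the theorems of \cite{lasserre,dutta}, and nonsmooth constraints may be mixed with degenerate ones. For polynomial or analytic $g_j$ the result covers every representation of every convex set, with or without Slater's condition (Corollary \ref{analytic}). For smooth $g_j$ and $n\geq2$ it applies exactly when the Taylor series at $x$ are able to decide optimality (Proposition \ref{flat}). Finally, a limiting form of the rule holds for all continuous representations of a convex set with interior, and it removes the regularity assumption from the necessity part of \cite{dutta} (Theorem \ref{cont}).

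Several of our tools have antecedents. Differentiating successively along an ordered basis is the idea of Nesterov's lexicographic derivatives \cite{nesterov}. The lexicographic description of faces that underlies Lemma \ref{geom} is known; see Mart\'inez-Legaz \cite{faces}. Passing to the lowest-order Taylor term is the localization used by Atiyah, Bott and G{\aa}rding \cite{abg} for hyperbolic polynomials, and restricting to a subspace when Slater's condition fails is familiar from convex programming \cite{borwein}. Theorem \ref{cont}(a) is in the spirit of the description of a convex subdifferential by limits of gradients \cite[Theorem 25.6]{rock}.

\section{Main result}

Throughout, $\K$ is convex, $f:\R^n\to\R$ is convex with subdifferential $\partial f$, and $x\in\K$ is fixed. Write
\[N:=\{\,a\in\R^n\::\:\langle a,y-x\rangle\leq0\ \ \forall y\in\K\,\}\]
for the normal cone of $\K$ at $x$. By \cite[Theorem 27.4]{rock},
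\begin{equation}
\label{fermat}
x\mbox{ is a minimizer of (\ref{pb})}\quad\Longleftrightarrow\quad0\in\partial f(x)+N.
\end{equation}

We use two types of positively homogeneous functions $h:\R^n\to\R$:
\begin{itemize}
\item[(P)] nonzero homogeneous polynomials, of any degree $d\geq0$;
\item[(S)] support functions $h(w)=\max_{\xi\in S}\langle\xi,w\rangle$ of nonempty compact convex sets $S$ with $0\notin S$. These have degree $d=1$.
\end{itemize}
Such an $h$ is called the {\it leading term} of a function $g$ at a point $v$, and is denoted by $\ini_vg$, if
\begin{equation}
\label{lead}
h(w)=\limsup_{t\downarrow0}\,t^{-d}g(v+tw)\qquad\forall w\in\R^n.
\end{equation}
There is at most one leading term, since a finite nonzero value in (\ref{lead}) becomes infinite when $d$ is increased. Taking $w=0$ shows that $d\geq1$ if and only if $g(v)=0$.

\begin{assumption}[finite order]
\label{ass}
Each $g_j$ has a leading term $h_j=\ini_xg_j$ at $x$.
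\end{assumption}

An inactive constraint that is continuous at $x$ has the constant leading term $g_j(x)$. If $g_j$ is of class $C^k$ near $x$ and its Taylor polynomial of order $k$ at $x$ is nonzero, then $h_j$ is the lowest nonzero homogeneous part of that polynomial. So every real analytic $g_j\not\equiv0$ has a leading term at every point, and Lasserre's nondegeneracy is the case $d=1$. Type (S) covers the active constraints whose directional derivative, or upper Dini derivative, is the support function of a compact convex set not containing $0$. This is the case if $g_j$ is locally Lipschitz and Clarke regular and $0\notin\partial_Cg_j(x)$, where $\partial_C$ is the Clarke subdifferential.

A function $h$ of either type has itself a leading term at every point $v$. For type (P) this has just been noted. For type (S), $\ini_vh$ is the constant $h(v)$ if $h(v)\neq0$, and otherwise it is the support function of $S\cap v^\perp$, by \cite[Theorem 23.4 and Corollary 23.5.3]{rock}. So the operation can be iterated. A {\it frame} is an ordered orthonormal basis $V=(v_1,\ldots,v_n)$ of $\R^n$. Given a frame, put
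\[h_j^0:=h_j,\qquad h_j^i:=\ini_{v_i}h_j^{i-1}\quad(1\leq i\leq n-1),\qquad q_j:=h_j^{n-1}.\]

The function $q_j$ is easy to compute. Let $h_j$ be of type (P), and let $c\,t_1^{\alpha_1}\cdots t_n^{\alpha_n}$ be the {\it leading monomial} of $h_j(t_1v_1+\cdots+t_nv_n)$. This is the monomial with $c\neq0$ that has the largest $\alpha_1$, then the largest $\alpha_2$, and so on. Then
\begin{equation}
\label{mono}
q_j(w)=c\,\langle v_n,w\rangle^{\alpha_n}.
\end{equation}
Indeed, write $h_j=\sum_{s\leq\alpha_1}t_1^sp_s(t_2,\ldots,t_n)$ with $p_s$ homogeneous of degree $d-s$. The lowest homogeneous part of $\sum_s(1+t_1)^sp_s$ is $p_{\alpha_1}$, so $h_j^1=p_{\alpha_1}$, and one repeats the argument with $t_2,\ldots,t_{n-1}$. If $h_j$ is of type (S), with set $S_j$, then $q_j$ is either a nonzero constant or the support function of the segment $S_j\cap\R v_n$, which does not contain $0$. In all cases,
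\begin{equation}
\label{nonzero}
q_j(v_n)\neq0\quad\mbox{and}\quad q_j(-v_n)\neq0.
\end{equation}

\begin{defn}
\label{def}
A frame $V$ is {\em binding} for $g_j$ at $x$ if
\begin{equation}
\label{binding}
q_k(v_n)<0\quad\mbox{for all }k=1,\ldots,m,\qquad\mbox{and}\qquad q_j(-v_n)>0.
\end{equation}
If $h_j$ is of type {\rm (P)}, the {\em derived gradient} of $g_j$ along such a frame is
\begin{equation}
\label{derived}
\xi:=\nabla\left(D_{v_1}^{\alpha_1}\cdots D_{v_{n-1}}^{\alpha_{n-1}}D_{v_n}^{\alpha_n-1}h_j\right),
\end{equation}
where $D_v$ denotes differentiation in the direction $v$. If $h_j$ is of type {\rm (S)}, every $\xi\in S_j\cap\R v_n$ is called a derived gradient of $g_j$ along $V$.
\end{defn}

When all leading terms are polynomials, (\ref{binding}) says by (\ref{mono}) that {\it the $m$ leading monomials have negative coefficients, and $t_n$ has an odd exponent in the $j$-th one}. This test makes no reference to $\K$ or to points other than $x$. The function in parentheses in (\ref{derived}) is linear, so $\xi$ is a constant vector. If $g_j$ is of class $C^d$, where $d=\deg h_j$, then
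\begin{equation}
\label{derived2}
\xi=\nabla\left(D_{v_1}^{\alpha_1}\cdots D_{v_{n-1}}^{\alpha_{n-1}}D_{v_n}^{\alpha_n-1}g_j\right)(x).
\end{equation}
This is $\nabla g_j(x)$ for $d=1$, and a vector $\nabla^2g_j(x)v_i$ for $d=2$.

Only active constraints have derived gradients, since $q_j$ is not constant in (\ref{binding}). Observe also that
\begin{equation}
\label{multiple}
\mbox{a derived gradient along $V$ is a positive multiple of }-v_n.
\end{equation}
For type (S) this follows from $q_j(v_n)<0$. For type (P), $\langle\xi,v_i\rangle$ is $\beta!$ times the coefficient of $t^\beta$ in $h_j$, where $\beta=\alpha-e_n+e_i$ and $e_1,\ldots,e_n$ are the coordinate vectors. For $i<n$ this coefficient vanishes by the choice of $\alpha$. Hence $\xi=\alpha!\,c\,v_n$, and $c=q_j(v_n)<0$.

We next carry out the same iteration on the set $\K$. For a closed convex set $C$, let $T_C(v):=\cl\bigcup_{t>0}t^{-1}(C-v)$ be its tangent cone at $v\in C$, and put $T_C(v):=\emptyset$ if $v\notin C$. Then
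\begin{eqnarray}
\label{t1}
w\in\intr T_C(v)&\Longrightarrow&v+tw\in\intr C\ \mbox{ for all small }t>0,\\
\label{t2}
w\notin T_C(v)&\Longrightarrow&v+tw\notin C\ \mbox{ for all small }t>0.
\end{eqnarray}
Indeed, if $\intr T_C(v)\neq\emptyset$ then $v\in C$ and $\intr C\neq\emptyset$. The open convex set $\bigcup_{t>0}t^{-1}(\intr C-v)$ is then dense in $T_C(v)$, so it equals $\intr T_C(v)$, and (\ref{t1}) follows by convexity. Implication (\ref{t2}) holds by definition if $v\in C$, and because $C$ is closed if $v\notin C$. Given a frame $V$, put
\[T_0:=T_{\cl\K}(x),\qquad T_i:=T_{T_{i-1}}(v_i)\quad(1\leq i\leq n-1),\qquad T_V:=T_{n-1}.\]

\begin{lem}
\label{geom}
Let $\intr\K\neq\emptyset$.

{\rm (a)} For every frame $V$, the set $T_V$ is $\emptyset$, $\R^n$, or one of the two closed half-spaces bounded by $v_n^\perp$.

{\rm (b)} A unit vector $a$ spans an extreme ray of $N$ if and only if there is a frame $V$ with $v_n=-a$ and $T_V=\{w:\langle a,w\rangle\leq0\}$.

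{\rm (c)} Every element of $N$ is a sum of at most $n$ vectors on extreme rays of $N$.
\end{lem}

\begin{proof}
If $T$ is a closed convex cone and $v\in T$, then $T_T(v)=\cl(T+\R v)$. Hence, as long as $T_i$ is nonempty, it equals $\cl(T_0+\spn\{v_1,\ldots,v_i\})$ and its polar cone is
\[N_i:=N\cap\{v_1,\ldots,v_i\}^\perp,\qquad N_0:=N.\]
Since $T_0$ has interior points, (a) follows. For the same reason $N$ contains no line.

(b) {\em If} part. As $T_V\neq\emptyset$, we have $v_i\in T_{i-1}$ for $i\leq n-1$. So $\langle\cdot,v_i\rangle\leq0$ on $N_{i-1}$, and $N_i$ is a face of $N_{i-1}$. Therefore $N_{n-1}=\R_+a$ is a face of $N$.

{\em Only if} part. Let $1\leq i\leq n-1$, and suppose that orthonormal vectors $v_1,\ldots,v_{i-1}\in a^\perp$ have been chosen with $T_{i-1}\neq\emptyset$. The space $E:=\{v_1,\ldots,v_{i-1}\}^\perp$ has dimension at least $2$. Since $\R_+a$ is extreme, $a$ is not an interior point of $N_{i-1}=N\cap E$ relative to $E$. So there is a unit vector $v_i\in E$ with $\langle b,v_i\rangle\leq\langle a,v_i\rangle$ for all $b\in N_{i-1}$. Taking $b=0$ and $b=2a$ gives $\langle a,v_i\rangle=0$. Thus $v_i$ lies in the polar of $N_{i-1}$, which is $T_{i-1}$, and so $T_i\neq\emptyset$. After $n-1$ steps, put $v_n:=-a$. The polar of $T_V$ is $N\cap\R a=\R_+a$, as required.

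(c) If $N=\{0\}$, take the empty sum. Otherwise, with $x_0\in\intr\K$, the set $\{a\in N:\langle a,x-x_0\rangle=1\}$ is a compact convex base of $N$ of dimension at most $n-1$. Apply the theorems of Minkowski and Carath\'eodory to it.
\end{proof}

The next lemma shows that the two iterations stay in step, however degenerate the representation is.

\begin{lem}
\label{transfer}
Let $\intr\K\neq\emptyset$ and let Assumption \ref{ass} hold. Then $h_j\leq0$ on $T_0$ for every $j$. Moreover, a frame $V$ is binding for some $g_j$ if and only if
\begin{equation}
\label{half}
T_V=\{\,w\::\:\langle v_n,w\rangle\geq0\,\}.
\end{equation}
\end{lem}

\begin{proof}
Say that functions $p_1,\ldots,p_m$ {\it describe} a closed convex set $C$ if, for all $y\in\R^n$,
\begin{equation}
\label{describe}
y\in\intr C\ \Longrightarrow\ \max_kp_k(y)\leq0,\qquad\quad\max_kp_k(y)<0\ \Longrightarrow\ y\in C.
\end{equation}
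We claim that if the $p_k$ describe $C$ and have leading terms at $v$, then these leading terms describe $T_C(v)$. If $w\in\intr T_C(v)$, then by (\ref{t1}) we have $p_k(v+tw)\leq0$ for all $k$ and all small $t>0$, so $(\ini_vp_k)(w)\leq0$. If $(\ini_vp_k)(w)<0$ for all $k$, then $p_k(v+tw)<0$ for all $k$ and all small $t>0$. So $v+tw\in C$ for these $t$, and $w\in T_C(v)$ by (\ref{t2}). This proves the claim.

The $g_k$ describe $\cl\K$, because $\intr\cl\K=\intr\K$. By the claim, the $h_k^i$ describe $T_i$ for $i=0,\ldots,n-1$. For $i=0$ this gives the first assertion, since $h_j$ is continuous and $\intr T_0$ is dense in $T_0$.

Now take $i=n-1$ and $w=\pm v_n$. By Lemma \ref{geom}(a), $w$ is not a boundary point of $T_V$, and by (\ref{nonzero}) no $q_k$ vanishes at $w$. So (\ref{describe}) becomes
\[w\in T_V\quad\Longleftrightarrow\quad q_k(w)<0\ \mbox{ for all }k.\]
Hence $V$ is binding for some $g_j$ exactly when $v_n\in T_V$ and $-v_n\notin T_V$. By Lemma \ref{geom}(a) again, this is (\ref{half}).
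\end{proof}

\begin{thm}
\label{main}
Let $\K$ in (\ref{setk}) be convex with nonempty interior, let $f$ be convex, and let Assumption \ref{ass} hold at $x\in\K$.

{\rm (a)} The point $x$ is a minimizer of (\ref{pb}) if and only if there are derived gradients $\xi_1,\ldots,\xi_r$ of active constraints at $x$, with $0\leq r\leq n$, and $\lambda_1,\ldots,\lambda_r\geq0$ such that
\begin{equation}
\label{rule}
0\in\partial f(x)+\sum_{i=1}^r\lambda_i\,\xi_i.
\end{equation}

{\rm (b)} The rays spanned by the derived gradients at $x$ are exactly the extreme rays of $N$. In particular, they do not depend on the representation of $\K$.

{\rm (c)} Let $J:=\{j:g_j(x)=0\}$, and suppose that $h_j$ is of type {\rm (S)}, with set $S_j$, for all $j\in J$. Then $x$ is a minimizer if and only if $0\in\partial f(x)+\sum_{j\in J}\lambda_jS_j$ for some $\lambda_j\geq0$.
\end{thm}

\begin{proof}
We begin with (b). Let $\xi$ be a derived gradient along a binding frame $V$. By Lemma \ref{transfer}, (\ref{half}) holds, so $-v_n$ spans an extreme ray of $N$ by Lemma \ref{geom}(b). By (\ref{multiple}), $\xi$ spans the same ray. Conversely, let the unit vector $a$ span an extreme ray. Lemma \ref{geom}(b) provides a frame with $v_n=-a$ that satisfies (\ref{half}). By Lemma \ref{transfer} it is binding for some $g_j$, and by (\ref{multiple}) it yields a derived gradient that is a positive multiple of $a$.

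By (b) and Lemma \ref{geom}(c), $N$ is the set of nonnegative combinations of at most $n$ derived gradients. So (a) follows from (\ref{fermat}).

In the situation of (c), the derived gradients of $g_j$ lie in the convex set $S_j$. Grouping the terms that come from the same constraint gives $N\subset\sum_{j\in J}\R_+S_j$. Conversely, $h_j\leq0$ on $T_0$ means that $S_j\subset N$. So $N=\sum_{j\in J}\R_+S_j$, and (\ref{fermat}) applies again.
\end{proof}

Part (c) is the previously known nondegenerate case. With $S_j=\{\nabla g_j(x)\}$ it is Lasserre's theorem, and with $S_j=\partial_Cg_j(x)$ it is the theorem of Dutta and Lalitha. One may also take for $S_j$ a tangential subdifferential \cite{ml}, or the convex hull of a compact upper regular convexificator \cite{kabgani}, provided that it does not contain $0$.

Part (b) shows that the rule has no slack: every set of vectors whose nonnegative combinations make up $N$ contains a positive multiple of each derived gradient. The bound $r\leq n$ is attained at the vertex of an orthant. For analytic data, both hypotheses of the theorem can be dropped.

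\begin{cor}
\label{analytic}
Let the $g_j$ be real analytic on $\R^n$, for instance polynomials. Let $\K$ and $f$ be convex, let $x\in\K$, and put $L:=\spn(\K-x)$. Discard the constraints that vanish identically on $x+L$, and apply Definition \ref{def} to the restrictions of the others to $x+L$, with frames of $L$. Then $x$ is a minimizer of (\ref{pb}) if and only if
\[0\in\partial f(x)+\sum_{i=1}^r\lambda_i\,\xi_i+L^\perp\]
for some derived gradients $\xi_i$ and some $\lambda_i\geq0$, with $r\leq\dim L$. Under Slater's condition, $L=\R^n$ and no constraint is discarded.
\end{cor}

\begin{proof}
The case $L=\{0\}$ is trivial. Otherwise, the convex set $\K-x$ has nonempty interior in $L$, where it is represented by the remaining functions $g_j(x+\cdot)|_L$. These are analytic and not identically zero, so they satisfy Assumption \ref{ass} at $0$. By Theorem \ref{main}(b) and Lemma \ref{geom}(c), applied in $L$, the cone $N\cap L$ consists of the nonnegative combinations of at most $\dim L$ derived gradients. It remains to use $N=(N\cap L)+L^\perp$ and (\ref{fermat}).
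\end{proof}

\begin{rem}
The same argument applies to a convex set given by an arbitrary Boolean combination of analytic equations and inequalities, and so to any quantifier-free description of a convex semialgebraic set. Write $g=(g_1,\ldots,g_m)$ and $\K=\{y:\sgn g(y)\in\Sigma\}$, with $\Sigma\subset\{-1,0,1\}^m$. After restricting to $x+L$, discarding the functions that vanish there and adjusting $\Sigma$, we may assume that $\intr\K\neq\emptyset$ and that no $g_j$ is identically zero. Call $V$ binding if $\sgn q(v_n)\in\Sigma$ and $\sgn q(-v_n)\notin\Sigma$. Then $\alpha_n$ is odd for some $j$, and as derived gradient we take (\ref{derived2}) multiplied by $-\sgn c$, so that (\ref{multiple}) holds. In the proof of Lemma \ref{transfer}, replace (\ref{describe}) by
\[y\in\intr C\ \Longrightarrow\ \sgn p(y)\in\Sigma\ \Longrightarrow\ y\in C\qquad\mbox{whenever no $p_k(y)$ is zero.}\]
If no $(\ini_vp_k)(w)$ is zero, then $p_k(v+tw)$ has the sign of $(\ini_vp_k)(w)$ for small $t>0$. So by (\ref{t1}) and (\ref{t2}) this property also passes from $C$ to $T_C(v)$. As before, $V$ is binding if and only if (\ref{half}) holds. Theorem \ref{main}(a),(b) and Corollary \ref{analytic} follow with the same proofs.
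\end{rem}

For $C^\infty$ constraints, Assumption \ref{ass} fails only if some $g_j$ has zero Taylor series at $x$. Whenever this happens and $n\geq2$, the derivatives at $x$ cannot decide optimality.

\begin{prop}
\label{flat}
Let $n\geq2$, let the $g_j$ be $C^\infty$ and satisfy Slater's condition, and let $\K$ be convex. Suppose that Assumption \ref{ass} fails at $x\in\K$. Then there is a $C^\infty$ system with the same Taylor series at $x$, which satisfies Slater's condition and defines a convex set $\K'$, and there is a linear $f$ that is minimized by $x$ on $\K'$ but not on $\K$.
\end{prop}

\begin{proof}
Say that $g_1$ has zero Taylor series at $x$. Let $x_0$ be a Slater point, choose $a\neq0$ orthogonal to $x_0-x$, and put $\K':=\{y\in\K:\langle a,y-x\rangle\leq0\}$. By a classical theorem of Whitney, each closed subset of $\R^n$ is the zero set of a nonnegative $C^\infty$ function. After composing with $s\mapsto e^{-1/s}$ (extended by $0$), this function has zero Taylor series at each of its zeros. Let $\varphi$ and $\psi$ be such functions for $\K'$ and $\R^n\setminus\intr\K'$, respectively, and replace $g_1$ by $\varphi-\psi$.

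The new function is negative on $\intr\K'$, positive outside $\K'$, and has zero Taylor series on the boundary of $\K'$, which contains $x$. So the new system defines $\K'$, and $x_0-\epsilon a$ is a Slater point for it when $\epsilon>0$ is small. The function $f:=-\langle a,\cdot\rangle$ is minimized on $\K'$ by $x$, while $x_0+\epsilon a\in\K$ and $f(x_0+\epsilon a)<f(x)$.
\end{proof}

Without Assumption \ref{ass} one must therefore look at nearby points. Call $\xi$ a {\it supergradient} of $g$ at $y$ if $\xi=\nabla\varphi(y)$ for some $\varphi$, smooth near $y$, such that $g-\varphi$ has a local maximum at $y$. Then $\xi=\nabla g(y)$ if $g$ is differentiable, and $\xi\in\partial_Cg(y)$ if $g$ is locally Lipschitz \cite[\S2.3]{clarke}. Let $\Gamma_j$ be the set of limits of sequences $\xi_k/\Vert\xi_k\Vert$, where $\xi_k$ is a nonzero supergradient of $g_j$ at a point $y_k$, with $y_k\to x$ and $g_j(y_k)>0$. If $g_j$ is continuous and inactive at $x$, then $\Gamma_j=\emptyset$.

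\begin{thm}
\label{cont}
Let the $g_j$ be continuous, let $\K$ in (\ref{setk}) be convex with nonempty interior, let $f$ be convex, and let $x\in\K$.

{\rm (a)} Every unit vector that spans an extreme ray of $N$ belongs to some $\Gamma_j$. Hence $x$ is a minimizer if and only if (\ref{rule}) holds with $r\leq n$, $\lambda_i\geq0$ and $\xi_i\in N\cap\bigcup_j\Gamma_j$.

{\rm (b)} Let $J:=\{j:g_j(x)=0\}$. Suppose that for all $j\in J$, the function $g_j$ is Lipschitz near $x$ and $0\notin\partial_Cg_j(x)$. Then $x$ is a minimizer if and only if there are $\lambda_j\geq0$ and $\xi_j\in\partial_Cg_j(x)$, $j\in J$, with
\[0\in\partial f(x)+\sum_{j\in J}\lambda_j\xi_j\qquad\mbox{and}\qquad\lambda_j\xi_j\in N\quad\forall j\in J.\]
In particular every minimizer is a KKT point, whether or not the $g_j$ are regular.
\end{thm}

\begin{proof}
(a) Let the unit vector $a$ span an extreme ray of $N$, let $V$ be the frame given by Lemma \ref{geom}(b), and let $0<\epsilon<1/3$. Put
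\[u:=(1-\epsilon)a,\qquad B:=\{\,w\::\:\Vert w\Vert\leq1,\ \langle a,w\rangle\leq1-3\epsilon\,\}.\]
Let $W$ be the finite set of vertices of a box that contains $B$ and lies in the half-space $\langle a,\cdot\rangle\leq1-3\epsilon$. Say that a closed convex set $C$ {\it admits} a pair $(z,\rho)\in\R^n\times(0,\infty)$ if
\[z+\rho W\subset\intr C\qquad\mbox{and}\qquad z+\rho u\notin C.\]
The half-space $T_V$ admits $(-(1-2\epsilon)a,1)$. By (\ref{t1}) and (\ref{t2}), if $T_C(v)$ admits $(z,\rho)$, then $C$ admits $(v+tz,t\rho)$ for all small $t>0$. Apply this successively to $C=T_{n-2},\ldots,T_0$ and finally to $C=\K$, which is closed. We find that $\K$ admits a pair $(z,\rho)$ with $\Vert z-x\Vert+\rho<\epsilon$. Then $z+\rho B\subset\K$ by convexity, and $g_j(z+\rho u)>0$ for some $j$.

Choose $\mu>0$ so small that the function
\[\theta(w):=g_j(z+\rho w)-\frac{\mu}{1-\Vert w\Vert^2},\qquad\Vert w\Vert<1,\]
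is positive at $u$. As $\theta(w)\to-\infty$ when $\Vert w\Vert\to1$, it attains a positive maximum at some point $\bar w$. Put $y:=z+\rho\bar w$. Then $\Vert y-x\Vert<\epsilon$ and $g_j(y)>0$. So $\bar w\notin B$, that is, $\langle a,\bar w\rangle>1-3\epsilon>0$. The vector
\[\xi:=\frac{2\mu}{\rho\,(1-\Vert\bar w\Vert^2)^2}\,\bar w\]
is a nonzero supergradient of $g_j$ at $y$, and $\langle a,\xi/\Vert\xi\Vert\rangle>1-3\epsilon$. Letting $\epsilon\to0$ along a sequence on which $j$ is constant gives $a\in\Gamma_j$. The second assertion follows from Lemma \ref{geom}(c) and (\ref{fermat}).

(b) Let $a=\lim\xi_k/\Vert\xi_k\Vert\in\Gamma_j$, so that $j\in J$. Near $x$, the map $\partial_Cg_j$ is bounded and has closed graph and convex values \cite[Propositions 2.1.2 and 2.1.5]{clarke}. So a subsequence of $(\xi_k)$ converges to some $\xi\in\partial_Cg_j(x)$. By hypothesis $\xi\neq0$, whence $a=\xi/\Vert\xi\Vert$. Necessity now follows from (a) by grouping terms, since the sets $N\cap\partial_Cg_j(x)$ are convex. Sufficiency is immediate from (\ref{fermat}).
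\end{proof}

The content of Theorem \ref{cont} lies in its necessity part. Unlike Theorem \ref{main}, it obtains sufficiency by requiring the vectors to lie in $N$. Example \ref{ex2} shows that some such requirement is unavoidable.

\begin{ex}
Consider the set (\ref{drop}) at $x=0$, where $h_1(w)=w_2^2+w_3^2-w_1^2$ and $h_2(w)=-w_1$. For a unit vector $u\in\R^2$ and a unit vector $u'$ orthogonal to it, take
\[v_1=(1,u)/\sqrt2,\qquad v_2=(0,u'),\qquad v_3=(1,-u)/\sqrt2.\]
In this frame $h_1=-2t_1t_3+t_2^2$ and $h_2=-(t_1+t_3)/\sqrt2$. The leading monomials are $-2t_1t_3$ and $-t_1/\sqrt2$, so the frame is binding for $g_1$. The derived gradient is $\nabla^2g_1(0)v_1=\sqrt2\,(-1,u)$. As $u$ varies, these vectors generate the circular normal cone.

Derivatives in several different directions may be needed. Let $n=3$ and
\[g_1=x_3(x_2^2-x_1^2)+x_1^3,\qquad g_2=-x_1,\qquad g_3=x_2-x_3,\qquad g_4=-x_2-x_3.\]
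Then $\K$ is the convex cone over $\{x:0\leq x_1\leq1,\ \vert x_2\vert\leq x_1\sqrt{1-x_1},\ x_3=1\}$. At the origin, in the frame $v_1=(0,0,1)$, $v_2=(1,1,0)/\sqrt2$, $v_3=(1,-1,0)/\sqrt2$, the leading monomials are $-2t_1t_2t_3$, $-t_2/\sqrt2$, $-t_1$ and $-t_1$. So
\[\xi=\nabla(D_{v_1}D_{v_2}g_1)(0)=\sqrt2\,(-1,1,0)\]
is a derived gradient. It certifies that the origin minimizes $f=x_1-x_2$, although (\ref{kkt}) has no solution there. On the other hand, $\xi$ is not a multiple of $\nabla(D_v^2g_1)(0)=2\nabla g_1(v)$ for any $v=(s_1,s_2,s_3)\in\K$. Indeed, the third component of $\nabla g_1(v)$ is $s_2^2-s_1^2$. If it vanishes, then $v\in\K$ forces $s_1=s_2=0$, and so $\nabla g_1(v)=0$.
\end{ex}

\begin{ex}
\label{ex2}
Let $n=2$ and $x=0$. The functions $g_1=\min\{x_2,\,x_2^2+x_1\}$ and $g_2=\min\{x_2,\,x_2^2-x_1\}$ represent the half-plane $x_2\leq0$. Their Clarke subdifferentials at $0$ are the segments $[e_2,e_1]$ and $[e_2,-e_1]$, so Theorem \ref{cont}(b) applies. Yet $0\in\partial_Cg_1(0)+\partial_Cg_2(0)$. Hence the theorem cannot be obtained by excluding abnormal Fritz John multipliers, which is the method of \cite{lasserre}.

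Next, for $k\in\Z$, let $p_k:=\min\{x_2-kx_1,\,x_2-(k+1)x_1\}$. The pair $(p_{k-1},p_k)$ represents the half-plane $\K_k=\{x:x_2\leq kx_1\}$. Slater's condition holds, and all Clarke subgradients have second component $1$, so none vanishes. Suppose that sets $\Delta(p_k)\subset\R^2$ could be chosen so that, for all $k$ and all linear $f$, the origin minimizes $f$ on $\K_k$ exactly when $-\nabla f$ is a nonnegative combination of elements of $\Delta(p_{k-1})\cup\Delta(p_k)$. Sufficiency forces every element of $\Delta(p_k)$ to be normal to both $\K_k$ and $\K_{k+1}$, hence zero, and then necessity fails. So for nonregular Lipschitz constraints, no notion of subdifferential makes the unrestricted KKT conditions both necessary and sufficient.
\end{ex}

For polynomial data and $\intr\K\neq\emptyset$, Theorem \ref{main} provides a certificate of global optimality made of at most $n$ frames and $n$ multipliers, which is checked by linear changes of variables and inspection of signs. We leave open how efficiently such frames can be found.

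\end{document}
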